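\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tf}{\tilde f}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}

\title{Sharp limits of predetermined penalty schedules for surely feasible stochastic nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic nonconvex optimization with deterministic constraints $c(x)=0$ that obey an error bound with exponent $\theta\ge1$. Lu, Mei and Xiao gave single-loop penalty methods whose output is $\epsilon$-feasible with certainty and $\epsilon$-stationary in expectation. Under average smoothness, their schedules are indexed by $\nu\in[1/3,1/2]$ and need $\tO(\epsilon^{-E_\nu(\theta)})$ iterations, where $E_\nu(\theta)=\max\{\theta/\nu,2/(1-\nu)\}$. The best $\nu$ depends on $\theta$. We show that no schedule avoids this trade-off on the class of problems covered by their analysis, in which the smoothness constant of $\|c\|^2$ is bounded and that of $c$ need not be. For every sequence of penalties, step sizes and momentum weights fixed independently of $\theta$ and $\epsilon$, even one with arbitrarily long steps, there is a single $\nu$ such that the complexity exponent is at least $E_\nu(\theta)$ for all $\theta$. If the smoothness constant of $c$ is also bounded, the same holds when the product of penalty and step size is bounded, and a weaker trade-off holds for all schedules. On the first class we further prove that every randomized method with a dimension-free budget needs $\Omega(\epsilon^{-\max\{\theta+2,2\theta\}})$ constraint evaluations and $\Omega(\epsilon^{-\max\{3,\theta+1\}})$ stochastic gradient evaluations. The tuned iteration bound of Lu, Mei and Xiao is therefore optimal there, up to logarithms. A method that chooses its penalty from the observed constraint values attains both bounds without knowing $\theta$, up to a logarithm at $\theta=2$.
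\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the worst-case complexity of the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x):=\E[\tf(x,\xi)]\qquad\text{s.t.}\qquad c(x)=0,
\end{equation}
where $X\subseteq\R^n$ is closed and convex, $f$ is accessible through samples, and $c:\R^n\to\R^m$ can be evaluated exactly. We write $h=\|c\|^2/2$ and assume the error bound
\begin{equation}\label{eb}
\dist(0,\nabla h(x)+\cN_X(x))\ge\gamma\|c(x)\|^\theta\qquad\forall x\in X
\end{equation}
with $\gamma>0$ and $\theta\ge1$. Stationarity is measured by
\[
\res(x):=\inf_\lambda\ \dist(0,\nabla f(x)+\nabla c(x)\lambda+\cN_X(x)).
\]
Following \cite{lmx}, a random point $x$ with $\E[\res(x)]\le\epsilon$ is an $\epsilon$-\emph{surely feasible} stochastic stationary point ($\epsilon$-SFSSP) if $\|c(x)\|\le\epsilon$ with probability one. It is an $\epsilon$-\emph{expectedly feasible} one ($\epsilon$-EFSSP) if $\E\|c(x)\|\le\epsilon$.

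Without constraints, the optimal number of stochastic gradients is of order $\epsilon^{-3}$ under average smoothness and $\epsilon^{-4}$ without it \cite{arjevani,spider}. For $\theta=1$ and average smoothness, Alacaoglu and Wright \cite{aw} found an $\epsilon$-EFSSP of \eqref{prob} with $\tO(\epsilon^{-4})$ samples. Several methods now reach the order $\epsilon^{-3}$ under constraint qualifications; see the account in \cite{cui}. For noiseless problems with $\theta=1$, Goyens and Grapiglia \cite{gg} proved an $\cO(\epsilon^{-3})$ bound for the quadratic penalty method.

The closest work is that of Lu, Mei and Xiao \cite{lmx}, who treated every $\theta\ge1$ and obtained sure feasibility. Their methods take one projected step per iteration on $f+\rho_kh$, using a truncated momentum estimate of $\nabla f$. The parameters follow a schedule that is fixed before the run and does not depend on $\epsilon$. Under average smoothness, a schedule tuned to $\theta$ needs $\tO(\epsilon^{-\max\{\theta+2,2\theta\}})$ iterations. For unknown $\theta$ they offer a choice. One schedule gives $\tO(\epsilon^{-3\theta})$, which is good near $\theta=1$. Another gives $\tO(\epsilon^{-\max\{4,2\theta\}})$, which is good for $\theta\ge2$.

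Two questions follow. Can a better schedule remove this choice? Can a different method improve the tuned bound? The first question is not settled by comparing power laws, because irregular schedules with occasional very long steps can accelerate gradient descent polynomially \cite{silver}.

The lower bounds known to us address other settings. They concern affine constraints \cite{llx}, convex constraints given by a projection oracle \cite{hmt}, unconstrained minimization under a \L ojasiewicz inequality \cite{mkt}, and a particular augmented Lagrangian scheme with constant parameters \cite{ldhc}. The cost of unknown problem parameters has been determined in stochastic convex optimization \cite{ch}.

We answer both questions in the negative for the class of problems on which the analysis of \cite{lmx} is uniform. This class bounds the smoothness constant of $h$ and puts no separate bound on that of $c$. Our contributions are the following.
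\begin{itemize}
\item We determine which complexity exponents one schedule can achieve simultaneously for different values of $\theta$. Every schedule is dominated, for all $\theta$ at once, by a member of the one-parameter family in \cite{lmx}. The hard problems have at most three variables. We also prove versions of this result in which the smoothness constant of $c$ is bounded (Theorem~\ref{thm:sched}).
\item We show that the iteration exponents $\max\{\theta+2,2\theta\}$ and $\max\{4,2\theta\}$, obtained in \cite{lmx} with and without average smoothness, are optimal on this class among all randomized methods with dimension-free budgets. We also determine the smaller exponents for stochastic gradient evaluations alone (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\end{itemize}

The first result rests on a consequence of certainty. A sure guarantee has to hold for every sequence of gradient estimates in the truncation ball. We use such a sequence to place the iterate on a small steep slope at the moment of a long step, which then throws it far from feasibility. Tailoring a function to one long step is an idea from the study of anytime rates of gradient descent \cite{ks}. The second result uses the zero-chain method of \cite{cdhs} and its probabilistic form in \cite{arjevani}. What is needed here is a chain that splits into a part of small curvature, placed in $f$, and a part of small range, placed in $c$.

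Subsection~\ref{sec:notation} defines the problem classes. Section~\ref{sec:sched} treats predetermined schedules and Section~\ref{sec:oracle} treats arbitrary methods. The proofs are collected in Section~\ref{sec:proof}, and Section~\ref{sec:conclude} lists what remains open.

\subsection{Notation, terminology, and assumptions}\label{sec:notation}

Vectors carry the Euclidean norm and matrices the operator norm. We write $\Pi_X$ for the projection onto $X$, $\cN_X$ for its normal cone, $\mathcal B$ for the closed unit ball, and $\nabla c$ for the transposed Jacobian. A map is \emph{$L$-smooth} if its derivative is $L$-Lipschitz. The symbol $\tO$ hides logarithmic factors, and hidden constants may depend on $\theta$. A problem includes its initial point $x_1\in X$. As our interest is in the dependence on $\epsilon$, we give the problem constants numerical values.

\begin{assumption}\label{a1}
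\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{prob} is feasible and $f(x_1)-\inf_Xf\le1$. The function $f$ is $1$-Lipschitz in a neighborhood of $X$ and $1$-smooth on $X$.
\item Each $\tf(\cdot,\xi)$ is continuously differentiable. For $x\in X$, $\E[\nabla\tf(x,\xi)]=\nabla f(x)$ and $\E\|\nabla\tf(x,\xi)-\nabla f(x)\|^2\le1$.
\item In a neighborhood of $X$, the map $c$ is $1$-Lipschitz and $L_{\nabla c}$-smooth for some finite $L_{\nabla c}$. On $X$, we have $\|c\|\le1$, the function $h$ is $2$-smooth, and \eqref{eb} holds with $\gamma=1/16$.
\end{enumerate}
\end{assumption}

\begin{assumption}[average smoothness]\label{a2}
$\E\|\nabla\tf(x,\xi)-\nabla\tf(x',\xi)\|^2\le\|x-x'\|^2$ for all $x,x'\in X$.
\end{assumption}

Let $\cP_\theta$ be the class of problems, of any dimension, that satisfy both assumptions. Let $\cP_\theta^\circ\subset\cP_\theta$ be the subclass in which $c$ is $1$-smooth on $X$.

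\begin{rem}\label{rem:class}
The constant $L_{\nabla c}$ enters the theorems of \cite{lmx} only through $L=L_c^2+C_cL_{\nabla c}$, where $L_c$ and $C_c$ bound $\|\nabla c\|$ and $\|c\|$. The proofs there use $L$ only as a smoothness constant of $h$. The bounds of \cite{lmx} are therefore uniform over $\cP_\theta$.
\end{rem}

\section{Lower bounds for predetermined schedules for problem \eqref{prob}}\label{sec:sched}

A \emph{schedule} consists of deterministic sequences $\rho_k,\eta_k>0$ and $\alpha_k\in(0,1]$. We assume neither monotonicity nor boundedness. The methods of \cite{lmx} draw independent samples $\xi_k$, set $g_1=\Pi_{\mathcal B}(\nabla\tf(x_1,\xi_1))$, and iterate
\begin{equation}\label{iter}
x_{k+1}=\Pi_X\big(x_k-\eta_k(g_k+\rho_k\nabla h(x_k))\big)
\end{equation}
with either the recursive or the Polyak momentum rule:
\begin{align}
g_{k+1}&=\Pi_{\mathcal B}\big(\nabla\tf(x_{k+1},\xi_{k+1})+(1-\alpha_k)(g_k-\nabla\tf(x_k,\xi_{k+1}))\big),\label{rec}\\
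g_{k+1}&=\Pi_{\mathcal B}\big((1-\alpha_k)g_k+\alpha_k\nabla\tf(x_{k+1},\xi_{k+1})\big).\label{pol}
\end{align}
The output at time $k\ge2$ is $x_{\iota_k}$, where $\iota_k$ is uniform on $\{\lceil k/2\rceil+1,\dots,k\}$ and independent of the samples.

Fix a momentum rule and a schedule. Let $T(\theta,\epsilon)\in[2,\infty]$ be the least $T$ such that $x_{\iota_k}$ is an $\epsilon$-SFSSP for all $k\ge T$ and all problems in $\cP_\theta$. The \emph{complexity exponent} is
\[
e(\theta):=\limsup_{\epsilon\downarrow0}\frac{\log T(\theta,\epsilon)}{\log(1/\epsilon)}.
\]
Define $e^\circ(\theta)\le e(\theta)$ in the same way from $\cP^\circ_\theta$.

For $\nu\in[1/3,1/2]$, Theorem 1 of \cite{lmx} states that rule \eqref{rec} with
\begin{equation}\label{lmx-sched}
\rho_k=k^\nu,\qquad\eta_k=\frac{k^{-\nu}}{4\log(k+2)},\qquad\alpha_k=k^{-2\nu}
\end{equation}
gives $\|c(x_{\iota_k})\|=\cO(k^{-\nu/\theta})$ surely and $\E[\res(x_{\iota_k})^2]=\tO(k^{-\min\{1-\nu,\,1-2\nu+2\nu/\theta\}})$. By Remark~\ref{rem:class}, the exponent of this schedule is at most
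\[
E_\nu(\theta):=\max\Big\{\frac\theta\nu,\ \frac2{1-\nu}\Big\}.
\]
The minimum of $E_\nu(\theta)$ over $\nu\in[1/3,1/2]$ is $\max\{\theta+2,2\theta\}$. Our first theorem says that no other schedule does better than this family. It is proved, with its corollary, in Subsection~\ref{sec:proof-sched}.

\begin{thm}\label{thm:sched}
Consider iteration \eqref{iter} with rule \eqref{rec} or \eqref{pol} and an arbitrary schedule.
\begin{enumerate}[label=(\roman*)]
\item For all $\theta,\theta'\ge1$ at which $e$ is finite,
\begin{equation}\label{tradeoff}
\frac{\max\{2,\theta\}}{e(\theta)}+\frac{\theta'}{e(\theta')}\le1.
\end{equation}
Moreover, there is $\nu\in[1/3,1/2]$ such that $e(\theta)\ge E_\nu(\theta)$ for every $\theta\ge1$.
\item If $\sup_k\rho_k\eta_k<\infty$, then statement (i) also holds with $e^\circ$ in place of $e$.
\item With no restriction on the schedule, for all $\theta\ge1$ and $\theta'\ge3/2$ at which $e^\circ$ is finite,
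\[
\frac{\max\{2,\theta\}}{e^\circ(\theta)}+\frac{\theta'-1/2}{e^\circ(\theta')}\le1.
\]
\end{enumerate}
\end{thm}

\begin{coro}\label{cor:sched}
Rule \eqref{rec} with schedule \eqref{lmx-sched} has $e=e^\circ=E_\nu$. For either rule and every schedule, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $e(1)\le3$, then $e(\theta)\ge3\theta$ for all $\theta\ge1$.
\item If $e(\theta_0)\le2\theta_0$ for some $\theta_0$, then $e(\theta)\ge\max\{4,2\theta\}$ for all $\theta\ge1$.
\item The inequality $e(\theta)\le\theta+2$ holds for at most one $\theta$.
\item If $e^\circ(1)\le3$, then $e^\circ(\theta)\ge3\theta-3/2$ for all $\theta\ge3/2$.
\end{enumerate}
\end{coro}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item Statements (i) and (ii) of the corollary concern the two bounds for unknown $\theta$ in \cite[Corollary 1]{lmx}. On $\cP_\theta$, neither exponent can be lowered at one value of $\theta$ without being raised at another.
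\item The bound in statement (iv) exceeds $\max\{\theta+2,2\theta\}$ when $\theta>7/4$. So even with every problem constant fixed, no single schedule attains the tuned bound for all $\theta$.
\end{enumerate}
\end{rem}

\section{Lower bounds for arbitrary methods for problem \eqref{prob}}\label{sec:oracle}

We now allow any randomized method that knows $X$ and $x_1$ and queries points of $X$ adaptively. A \emph{constraint call} returns the value and derivatives of $c$ at the query point. An \emph{objective call} names an index $i$ and returns the value and derivatives of $\tf(\cdot,\xi^i)$ at the query point. Here $\xi^1,\xi^2,\dots$ are independent samples that the method does not otherwise see, and indices may be reused. All other computation is free. A method has \emph{budget} $(N_f,N_c)$ if it makes at most $N_f<\infty$ objective calls and $N_c<\infty$ constraint calls, whatever the dimension and the answers. The two theorems of this section are proved in Subsection~\ref{sec:proof-oracle}.

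\begin{thm}\label{thm:lower}
For every $\theta\ge1$ there are $\kappa,\epsilon_0>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and every method with budget $(N_f,N_c)$.
\begin{enumerate}[label=(\roman*)]
\item If the method returns an $\epsilon$-EFSSP of every problem in $\cP_\theta$, then
\[
N_c\ge\kappa\,\epsilon^{-\max\{\theta+2,\,2\theta\}},\qquad N_f\ge\kappa\,\epsilon^{-\max\{3,\,\theta+1\}}.
\]
\item If it does so for every problem satisfying Assumption~\ref{a1}, then also $N_f\ge\kappa\,\epsilon^{-\max\{4,\,\theta+2\}}$.
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item Each iteration in \cite{lmx} makes at most three calls. The iteration bounds there are $\tO(\epsilon^{-\max\{\theta+2,2\theta\}})$ with Assumption~\ref{a2} and $\tO(\epsilon^{-\max\{4,2\theta\}})$ without it. Both match our lower bounds on $N_f+N_c$ up to logarithms.
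\item The hard problems have one constraint, and $X$ is the product of an interval and a simplex. The dimension and the diameter of $X$ are not bounded.
\item The problems used for $N_f$ have an affine constraint. Those used for $N_c$ are noiseless and satisfy $L_c^2+C_cL_{\nabla c}\le2$, so all the constants that appear in the theorems of \cite{lmx} stay bounded. However, $C_c$ is of order $\epsilon$ and $L_{\nabla c}$ is of order $1/\epsilon$. We do not claim the bound on $N_c$ for $\cP^\circ_\theta$.
\end{enumerate}
\end{rem}

Algorithm~\ref{alg} shows that the bounds of Theorem~\ref{thm:lower} can be attained together and without knowledge of $\theta$. It combines known ingredients: a feasibility phase as in \cite{cgt}, the moving balls step of \cite{ast} (see also \cite{bdl}) for the single constraint $h\le\epsilon^2/2$, and the truncation of \cite{lmx}.

\begin{algorithm}[H]
\caption{A method that chooses its penalty from the constraint values}\label{alg}
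\begin{algorithmic}[1]
\REQUIRE $x_1\in X$ and $\epsilon\in(0,1]$. Set $s=\epsilon/24$ and $x=x_1$.
\STATE While $\|c(x)\|>\epsilon$, replace $x$ by $\Pi_X(x-\nabla h(x)/2)$.
\STATE Set $y_1=x$ and $J=\lceil(1+\|y_1-x_1\|)/s^2\rceil$.
\FOR{$k=1,\dots,J$}
\STATE Compute $g_k\in\mathcal B$ with $\E\|g_k-\nabla f(y_k)\|^2\le s^2$.
\REPEAT
\STATE Let $d$ be the solution and $\rho\ge0$ the least multiplier of
\[
\min_{x+d\in X}\ \langle g_k,d\rangle+\frac{\|d\|^2}{2s}\quad\text{s.t.}\quad h(x)+\langle\nabla h(x),d\rangle+\|d\|^2\le\frac{\epsilon^2}2.
\]
\STATE Replace $x$ by $x+d$ and give this point the score $\zeta=(1/s+4\rho)\|d\|$.
\UNTIL{$\zeta\le s$ or the steps taken since $y_k$ have total length at least $s$.}
\STATE Set $y_{k+1}=x$. Let $\hat x_k$ be a point of least score in this inner loop.
\ENDFOR
\STATE Return $\hat x_k$ for a uniformly random $k\in\{1,\dots,J\}$.
\end{algorithmic}
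\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{a1} holds, and let $D=1+\int_\epsilon^1r^{1-\theta}\,dr$. Algorithm~\ref{alg} returns an $\epsilon$-SFSSP after $\cO(D\epsilon^{-\theta-2})$ constraint calls. Its step 4 can be implemented with $\cO(D\epsilon^{-4})$ objective calls in total, and with $\cO(D\epsilon^{-3})$ if Assumption~\ref{a2} holds. These counts hold for every realization of the samples.
\end{thm}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item The quantity $D$ is of order $1$, $\log(1/\epsilon)$ and $\epsilon^{2-\theta}$ for $\theta<2$, $\theta=2$ and $\theta>2$, respectively. Hence Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to constants, except for one logarithm at $\theta=2$. The convex subproblem in step 6 needs no further calls, but it costs more than one projection.
\item The input $\epsilon$ can be removed. Run the algorithm with tolerances $2^{-j}$, $j=1,2,\dots$, and always report the latest completed output. Once a run with $2^{-j}\le\epsilon/2$ has ended, the reported point is $\epsilon$-feasible and its expected residual is at most $\sum_{i\ge j}2^{-i}\le\epsilon$. On $\cP_\theta$ this gives the exponent $\max\{\theta+2,2\theta\}$ for all $\theta$ at once, which no schedule can do by Theorem~\ref{thm:sched}.
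\end{enumerate}
\end{rem}

\section{Proof of the main results}\label{sec:proof}

Fix a nondecreasing $a\in C^\infty(\R)$ with $a=0$ on $(-\infty,1]$ and $a=1$ on $[2,\infty)$. Constants that depend only on $a$ are called absolute. All our hard problems are $C^\infty$ near a compact set $X$, so strict derivative bounds on $X$ extend to a convex neighborhood. To verify \eqref{eb}, we use that
\begin{equation}\label{dir}
\dist(0,\nabla h(x)+\cN_X(x))\ge-\langle\nabla h(x),u\rangle
\end{equation}
for every unit vector $u$ that is a feasible direction of $X$ at $x$.

\subsection{A family of test problems}

The following family is used for both lower bound theorems. For $0<\epsilon\le1/64$, set
\[
G=32\epsilon,\qquad\delta=\gamma(64\epsilon)^{\theta-1},\qquad H=\frac{16\epsilon}\delta=4(64\epsilon)^{2-\theta},\qquad\bar H=\max\{1,H\}.
\]
Then $H\ge256\epsilon$, and $\bar H$ is of order $\max\{1,\epsilon^{2-\theta}\}$. Let $\omega(t)=a(t/H)$ if $H>1$, and let $\omega\equiv1$ otherwise. Given a compact convex set $Y\ni0$ and smooth functions $A,B$ near $Y$, define
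\begin{equation}\label{template}
X=[0,5H]\times Y,\quad f(t,y)=\frac t2+\omega(t)A(y),\quad c(t,y)=\delta\big(3H-t+2B(y)\big),\quad x_1=0.
\end{equation}

\begin{lemma}\label{l:template}
There is an absolute constant $\kappa_0\in(0,1]$ with the following property. Suppose that on $Y$,
\begin{equation}\label{AB}
\begin{gathered}
0\le A\le\kappa_0\bar H,\qquad\|\nabla A\|\le\kappa_0,\qquad\|\nabla^2A\|\le\kappa_0,\\
0\le B\le H/4,\qquad\|\nabla B\|\le1/2,\qquad\|\nabla^2B\|\le1/(128\delta\epsilon).
\end{gathered}
\end{equation}
Then the noiseless problem \eqref{template} belongs to $\cP_\theta$, and to $\cP^\circ_\theta$ if $B=0$. It satisfies $\|\nabla^2f\|\le1/4$ and $L_c^2+C_cL_{\nabla c}\le2$. Moreover, for $x=(t,y)\in X$,
\begin{equation}\label{transfer}
\dist\big(0,\nabla(A+B)(y)+\cN_Y(y)\big)\ge G/2\quad\Longrightarrow\quad|c(x)|+\res(x)\ge8\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
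We have $|\omega'|=\cO(1/\bar H)$ and $|\omega''|=\cO(1/\bar H^2)$ with absolute constants. For small $\kappa_0$, the gradient and Hessian of $\omega(t)A(y)$ therefore have norm at most $1/4$. Also $f\ge0$ and $f(x_1)=\omega(0)A(0)\le\kappa_0$.

Next, $|c|\le\frac72\delta H=56\epsilon$, $\|\nabla c\|\le\sqrt2\delta<1$ and $\|\nabla^2c\|\le1/(64\epsilon)$. Hence $L_c^2+C_cL_{\nabla c}\le2$, and $h$ is $2$-smooth. Since $c(0,y)>0>c(5H,y)$, the problem is feasible. For the same reason, $t$ can be increased wherever $c>0$ and decreased wherever $c<0$. By \eqref{dir}, the left side of \eqref{eb} is at least $\delta|c|\ge\gamma|c|^\theta$.

To prove \eqref{transfer} we may assume $|c(x)|<8\epsilon=\delta H/2$. Then $5H/2<t<4H$. Thus $\omega=1$ near $t$, and normal vectors at $x$ have the form $(0,v)$ with $v\in\cN_Y(y)$. For any $\lambda$, put $u=1/2-\lambda\delta$. Then
\[
\nabla f(x)+\lambda\nabla c(x)+(0,v)=\big(u,\ \nabla(A+B)(y)+v-2u\nabla B(y)\big).
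\]
As $\|\nabla B\|\le1/2$, the norm of $\nabla(A+B)(y)+v$ is at most twice the norm of this vector. Hence $\res(x)\ge G/4=8\epsilon$.
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:sched}}\label{sec:proof-sched}

Write $\beta_k=\rho_k\eta_k$ and $S_k=\sum_{i\le k}\eta_i$. We show that stationarity forces $S_k$ to be large and that sure feasibility forces it to be small.

Let $p>e(\theta)$ and $\tau_k=k^{-1/p}$. By the definition of $e$, there is $k_0$ with $\tau_{k_0}<1/8$ such that $x_{\iota_k}$ is a $\tau_k$-SFSSP for all $k\ge k_0$ and all problems in $\cP_\theta$. Since $\iota_k=k$ with positive probability,
\begin{equation}\label{sure}
\|c(x_k)\|\le\tau_k\quad\text{almost surely, for all }k\ge k_0.
\end{equation}
The same holds on $\cP^\circ_\theta$ if $p>e^\circ(\theta)$.

\begin{lemma}\label{l:Slow}
If $p>e^\circ(\theta)$, then $S_k=\Omega(k^{\max\{2,\theta\}/p})$.
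\end{lemma}

\begin{proof}
Take $k$ large and $\epsilon=\tau_k$. Use \eqref{template} with $Y=[0,\bar y]$, $\bar y=\kappa_0\bar H/G$, $A(y)=G(\bar y-y)$ and $B=0$. Conditions \eqref{AB} hold. Without noise, rule \eqref{rec} gives $g_i=\nabla f(x_i)$, and rule \eqref{pol} gives a convex combination of gradients of $f$. In both cases the $y$-component of $g_i$ lies in $[-G,0]$. As $h$ does not depend on $y$, we get $y_i\le GS_k$ for $i\le k$. If $GS_k<\bar y$, then \eqref{transfer} applies to each of $x_1,\dots,x_k$, so $x_{\iota_k}$ is not an $\epsilon$-SFSSP. Hence $S_k\ge\kappa_0\bar H/G^2=\Omega(\epsilon^{-\max\{2,\theta\}})$.
\end{proof}

We next construct the problems that rule out long steps. Let $\mu\in\{1,1/2\}$ and $\theta\ge2-\mu$. Given $r_0\in(0,1/8]$, let $\phi$ solve
\begin{equation}\label{ode}
\phi'=\tfrac14(2\phi+2r_0)^{\theta-1},\qquad\phi(0)=0,
\end{equation}
and define $\bar t$ by $\phi(\bar t)=1/8$. Choose $z_*\in(1,2)$ with $a'(z_*)=1$. For $r\in[r_0,1/8]$, put
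\[
w=\tfrac14(4r)^\mu\ge r,\qquad y_*=z_*w,\qquad P=\{(y,v):0\le v\le\tfrac12,\ 0\le y\le y_*+v\}.
\]
Let $\kappa_1>0$ be small. On $X=[0,\bar t]\times P\subset\R^3$, define $c=(c_1,c_2)$ by
\begin{equation}\label{trap}
c_1(t,y,v)=\sqrt{\phi(t)^2-2\kappa_1r^2\,a(4\phi(t)/r)\,a(y/w)},\qquad c_2(t,y,v)=v,
\end{equation}
where $c_1$ is read as $\phi(t)$ whenever $\phi(t)\le r/4$. Let $\tf(x,\xi)=\langle\xi,x\rangle$, with $\xi$ Gaussian of mean zero and covariance $I/3$. Thus $f=0$.

\begin{lemma}\label{l:trap}
There is an absolute constant $\kappa_1>0$ such that problem \eqref{trap}, with any initial point, belongs to $\cP_\theta$. If $\mu=1/2$, it belongs to $\cP_\theta^\circ$.
\end{lemma}

\begin{proof}
The conditions on $\tf$ are clear. The origin is feasible, $0\le c_1\le\phi$, and $\|c\|<1$. Put $q=2\phi+2r_0\le1/2$. Then $\phi''=(\theta-1)q^{2\theta-3}/8$. Since $(\theta-1)4^{1-\theta}\le1$, we have
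\[
\phi'\le\tfrac14,\qquad0\le\phi\phi''\le\tfrac1{16},\qquad\text{and}\qquad\phi''\le\tfrac14\ \text{ if }\theta\ge\tfrac32.
\]
In the expression
\[
h=\tfrac12\phi^2+\tfrac12v^2-\kappa_1r^2a(4\phi/r)a(y/w),
\]
the first two terms together have a Hessian of norm at most $1$. The last term has a Hessian of norm $\cO(\kappa_1)$, because $r\le w$ and because $r\phi''\le4\phi\phi''$ wherever $a'(4\phi/r)\ne0$. So $h$ is $2$-smooth for small $\kappa_1$.

Write $c_1=\phi-r\,\Gamma(\phi/r,y/w)$, where $\Gamma(u,z)=0$ for $u\le1/4$ and
\[
\Gamma(u,z)=\frac{2\kappa_1a(4u)a(z)}{u+\sqrt{u^2-2\kappa_1a(4u)a(z)}}\qquad\text{for }u\ge1/4.
\]
The function $\Gamma$ is smooth, and its first and second derivatives are $\cO(\kappa_1/(1+|u|))$. Hence $\|\nabla c_1\|\le1/4+\cO(\kappa_1)<1$. As $\nabla c_1$ and $\nabla c_2$ are orthogonal, $c$ is $1$-Lipschitz.

If $\mu=1/2$, then $\theta\ge3/2$. With $u=\phi/r$ we then have $\phi'^2/r\le(1+u)/8$, $\phi'/w\le\sqrt{1+u}$ and $r/w^2=4$. These three quantities multiply the second derivatives of $\Gamma$ in $\nabla^2c_1$. Therefore $\|\nabla^2c_1\|\le1/4+\cO(\kappa_1)<1$.

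It remains to check \eqref{eb}. The last term of $h$ vanishes unless $\phi\ge r/4$. So for small $\kappa_1$,
\[
\partial_th\ge\phi\phi'/2,\qquad|\partial_yh|\le\phi/2.
\]
Suppose first that $v\le\phi$ and $c\neq0$. Then $t>0$, and \eqref{dir} with the direction $(-1,0,0)$ gives the lower bound $\phi\phi'/2\ge(2\phi)^\theta/16\ge\gamma\|c\|^\theta$. Suppose next that $v>\phi$. Use the direction $(0,-1,-1)/\sqrt2$ if $y>0$ and $(0,0,-1)$ if $y=0$. This gives the lower bound $v/(2\sqrt2)\ge\|c\|/4\ge\gamma\|c\|^\theta$.
\end{proof}

The next lemma is the main step. Its bound does not improve when the $\beta_k$ are large.

\begin{lemma}\label{l:Sup}
Suppose that either $\mu=1$ and $p>e(\theta)$, or $\mu=1/2$, $\theta\ge3/2$ and $p>e^\circ(\theta)$. Then there is $C$ independent of $k$ such that
\[
S_k\le C+C\sum_{i\le k}i^{-(\theta-1+\mu)/p}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the gradient estimates can be chosen freely.} On problem \eqref{trap}, both momentum rules read $g_1=\Pi_{\mathcal B}(\xi_1)$ and $g_{i+1}=\Pi_{\mathcal B}((1-\alpha_i)g_i+\alpha_i\xi_{i+1})$. Since $\alpha_i>0$, every finite sequence in $\mathcal B$ arises from some values of the samples. The iterates depend continuously on the samples, whose law has full support. By Lemma~\ref{l:trap}, the bound \eqref{sure} therefore holds for \emph{every} sequence $g_i\in\mathcal B$, for all $r_0$ and $r$, and for every initial point.

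\emph{Step 2: a reference trajectory.} Fix $k\ge k_0$ and choose $r_0\in(0,1/8]$ with $r_0\sum_{i\le k}\beta_i\le1$. Start from $(\bar t,0,0)$ and take $g_i=(-1/2,0,0)$ for all $i$. Whatever $r$ is, the iterates are $(t_i,0,0)$ with
\begin{equation}\label{ref}
t_1=\bar t,\qquad t_{i+1}=\Pi_{[0,\bar t]}\big(t_i+\eta_i/2-\beta_i\phi(t_i)\phi'(t_i)\big).
\end{equation}
By Step 1, $\phi(t_i)\le\tau_i<1/8$ for $i\ge k_0$. For such $i$ we have $t_{i+1}<\bar t$, so the projection in \eqref{ref} does not decrease its argument. Also $t_{k+1}-t_{k_0}\le\bar t-t_{k_0}\le\sum_{i<k_0}\beta_i$. Summing gives
\begin{equation}\label{balance}
\frac12\sum_{i=k_0}^k\eta_i\le\sum_{i<k_0}\beta_i+\sum_{i=k_0}^k\beta_i\phi(t_i)\phi'(t_i).
\end{equation}
The indices with $\phi(t_i)<r_0$ contribute at most $1$ to the last sum. Fix any other $i\in[k_0,k]$, and consider problem \eqref{trap} with $r=\phi(t_i)\le\tau_i$.

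\emph{Step 3: steering the iterate to $(t_i,y_*,0)$.} Suppose first that $\phi(t_j)<r/2$ for some $j<i$, and take the last such $j$. We have $\phi'\le(4r)^{\theta-1}/4$ wherever $\phi\le r$. Since $2-\theta\le\mu$ and $4r<1$,
\begin{equation}\label{budget}
\frac12\sum_{l=j}^{i-1}\eta_l\ge t_i-t_j\ge\tfrac12(4r)^{2-\theta}\ge\tfrac12(4r)^\mu=2w>y_*.
\end{equation}
For $u\in[0,1/2]$, define $y_l=0$ for $l\le j$ and
\begin{equation}\label{yrec}
y_{l+1}=y_l+u\eta_l+\beta_l\frac{\kappa_1r^2}w\,a'(y_l/w)\qquad(j\le l<i).
\end{equation}
The value $y_i$ is continuous in $u$. It is $0$ at $u=0$, and by \eqref{budget} it is at least $y_*$ at $u=1/2$. Choose $u$ with $y_i=y_*$. The sequence $y_l$ is nondecreasing, so $(y_l,0)\in P$ for all $l\le i$.

Now run \eqref{iter} from $(\bar t,y_1,0)$, with $g_l=(-1/2,0,0)$ for $l<j$ and $g_l=(-1/2,-u,0)$ for $j\le l<i$. For each $l\le i$, either $y_l=0$ or $\phi(t_l)\ge r/2$. In both cases,
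\begin{equation}\label{decouple}
\nabla h(t_l,y_l,0)=\Big(\phi(t_l)\phi'(t_l),\ -\frac{\kappa_1r^2}w\,a'(y_l/w),\ 0\Big).
\end{equation}
By induction, $x_l=(t_l,y_l,0)$ for $l\le i$. In particular, $x_i=(t_i,y_*,0)$.

If no such $j$ exists, then $\phi(t_l)\ge r/2$ for all $l\le i$. In that case use \eqref{yrec} with $j=1$ and $y_1=2uy_*$. The same argument again gives $x_i=(t_i,y_*,0)$.

\emph{Step 4: the step at time $i$.} Take $g_i=0$ and put $\Delta=\beta_i\kappa_1r^2/w$. By \eqref{decouple}, the last two coordinates of $x_{i+1}$ are
\[
\Pi_P(y_*+\Delta,0)=(y_*+v,v),\qquad v=\min\{\Delta/2,1/2\}.
\]
Step 1 gives $v\le\|c(x_{i+1})\|\le\tau_i<1/2$, so $\Delta\le2\tau_i$. Using $w/r=(4r)^{\mu-1}$, $\theta-2+\mu\ge0$ and $r\le\tau_i$, we obtain
\[
\beta_i\phi(t_i)\phi'(t_i)\le\frac{2\tau_iw}{\kappa_1r}\cdot\frac{(4r)^{\theta-1}}4=\frac{\tau_i}{2\kappa_1}(4r)^{\theta-2+\mu}\le\frac{4^{\theta-2+\mu}}{2\kappa_1}\,\tau_i^{\theta-1+\mu}.
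\]
Substituting this into \eqref{balance} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sched}}]
Let $\sigma=\limsup_k\log S_k/\log k$.

(i) Let $p>e(\theta)$ and $p'>e(\theta')$. Lemma~\ref{l:Slow}, and Lemma~\ref{l:Sup} with $\mu=1$, give
\[
0<\max\{2,\theta\}/p\le\sigma\le\max\{0,\,1-\theta'/p'\}.
\]
Letting $p\downarrow e(\theta)$ and $p'\downarrow e(\theta')$ shows that both exponents are positive and proves \eqref{tradeoff}.

Put $\nu=\max\{1/3,\sup_{\theta'}\theta'/e(\theta')\}$, with $1/\infty=0$. Taking $\theta=\theta'$ in \eqref{tradeoff} shows that $\nu\le1/2$. By the definition of $\nu$, $e(\theta)\ge\theta/\nu$ for all $\theta$. If $\nu=1/3$, this already gives $e(\theta)\ge3=2/(1-\nu)$. If $\nu>1/3$, taking the supremum over $\theta'$ in \eqref{tradeoff} gives $2/e(\theta)\le1-\nu$. Hence $e\ge E_\nu$.

(ii) Let $p'>e^\circ(\theta')$, let $k$ be large, and put $\tau=k^{-1/p'}$ and $\delta'=\gamma(2\tau)^{\theta'-1}$. Consider the noiseless problem
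\[
X=[0,2\tau/\delta'],\qquad f(t)=-t,\qquad c(t)=\delta't,\qquad t_1=2\tau/\delta'.
\]
It belongs to $\cP^\circ_{\theta'}$, and $g_i=-1$ under either rule. By \eqref{sure}, $t_i\le\tau/\delta'$ for all $i\ge k$. Hence $t_{i+1}\ge t_i+\eta_i-\beta_i\delta'\tau$ for these $i$, and
\[
\sum_{i=k}^{2k-1}\eta_i\le\frac\tau{\delta'}+k\delta'\tau\sup_i\beta_i=\cO\big(k^{(2-\theta')/p'}+k^{1-\theta'/p'}\big).
\]
Summing over dyadic blocks gives $\sigma\le\max\{0,(2-\theta')/p',1-\theta'/p'\}$. Lemma~\ref{l:Slow} gives $\sigma\ge2/p'$, which exceeds the first two entries. So $\sigma\le1-\theta'/p'$, and the proof ends as in (i).

(iii) Repeat the proof of \eqref{tradeoff} with $e^\circ$ in place of $e$, using Lemma~\ref{l:Sup} with $\mu=1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:sched}}]
For schedule \eqref{lmx-sched}, Theorem~\ref{thm:sched}(ii) gives $E_{\nu'}\le e^\circ\le e\le E_\nu$ for some $\nu'\in[1/3,1/2]$. Since $E_\nu(1)=2/(1-\nu)$ increases with $\nu$ and $E_\nu(2)=2/\nu$ decreases, $\nu'=\nu$. The hypotheses in (i), (ii) and (iii) force the parameter in Theorem~\ref{thm:sched}(i) to be $1/3$, $1/2$ and $\theta/(\theta+2)$, respectively, and the claims follow. Statement (iv) is Theorem~\ref{thm:sched}(iii) with its first exponent equal to $1$.
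\end{proof}

\subsection{Proof of the main results in Section \ref{sec:oracle}}\label{sec:proof-oracle}

We first build a zero-chain on $(-1,\infty)^N$, where $N=2^d$ and $d\ge1$, by gluing blocks of coordinates in pairs. For $l\ge0$, set
\[
s_l=\frac{2^{l+5}}{(l+3)^2},\qquad V_0=4,\qquad V_{l+1}=2V_l+3s_l.
\]
The $s_l$ increase and exceed $2$. Moreover $V_l/2^l\le4+48\sum_{i\ge3}i^{-2}\le28$, so $V_l/s_l\le(l+3)^2$. For $0\le k\le l$, define
\[
b(u)=\int_u^\infty(1-a(v-1))\,dv,\qquad\psi_{l,k}(u)=\int_u^\infty a(2^{-k}v)\big(1-a(v/s_l-1)\big)\,dv.
\]
On $(-1,\infty)$ we have $0\le b\le4$, $0\le\psi_{l,k}\le3s_l$ and $0\le\psi_{l,0}-\psi_{l,k}\le2^{k+1}$.

At level $l$, the coordinates are divided into consecutive blocks of length $2^l$, and each block carries a function. Let $z',z''$ be the two halves of a block of level $l+1$, with functions $W_1,W_2$. Let $u$ be the last coordinate of $z'$. The glued function is
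\begin{equation}\label{glue}
W(z',z'')=\big(1-a(u/s_l)\big)\big(V_l+W_1(z')\big)+a(u/s_l)\,W_2(z'')+\psi_{l,k}(u).
\end{equation}
For $\xi\in\R^N$, let $F(z;\xi)$ be the function of level $d$ obtained from the functions $\xi_ib(z_i)$ of level $0$, using $\psi_{l,0}$ in \eqref{glue}. Put $F(z)=F(z;\mathbf 1)$. For $0\le k\le d$, let $\Phi_k$ be obtained from the zero functions of level $k$, using $\psi_{l,k}$. Since \eqref{glue} is affine in $W_1$ and $W_2$,
\[
F(z;\xi)=\Phi_0(z)+\sum_{i=1}^N\xi_iR_i(z),
\]
where $R_i$ is the product of $b(z_i)$ and $d$ factors of the form $a(z_j/s_l)$ or $1-a(z_j/s_l)$. We write $z^{[j]}=(z_1,\dots,z_j,0,\dots,0)$.

\begin{lemma}\label{l:chain}
There is an absolute constant $K_0$ such that the following hold on $(-1,\infty)^N$.
\begin{enumerate}[label=(\roman*)]
\item $0\le\Phi_k\le F\le28N$ and $F-\Phi_k\le30d\,2^k$.
\item $\|\nabla F\|,\|\nabla\Phi_k\|\le K_0d^3$, $\ \|\nabla^2F\|\le K_0$, and $\|\nabla^2\Phi_k\|\le K_0d^52^{-k}$.
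\item $\sum_i\big(|R_i|+\|\nabla R_i\|+\|\nabla^2R_i\|\big)\le K_0$.
\item If $z_N\le2$, then $\partial_iF(z)\le-1$ for some $i$. If $z_i\ge3s_d$, then $\partial_iF(z)=0$.
\item Suppose that $z_i<1$ for all $i>j$. Then $\Phi_k(z)=\Phi_k(z^{[j]})$, $R_i(z)=R_i(z^{[j]})$ for $i\le j$, and $R_i(z)=0$ for $i>j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction, the functions of level $l$ in the constructions of $F$ and $\Phi_k$ take values in $[0,V_l]$. At level $k$ their difference lies in $[0,V_k]$. Each later gluing takes a convex combination of two differences and adds a number in $[0,2^{k+1}]$.

(ii) A gluing increases the bound on the gradient by at most $2\|a'\|_\infty V_l/s_l+1$. So gradients at level $l$ are $\cO((l+3)^3)$. Let $e_u$ be the coordinate vector of $u$. Differentiating \eqref{glue} twice gives
\[
\nabla^2W=\operatorname{diag}\big((1-a(u/s_l))\nabla^2W_1,\ a(u/s_l)\nabla^2W_2\big)+\psi_{l,k}''(u)\,e_ue_u^\top+Z,
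\]
where $\|Z\|=\cO\big((l+3)^3/s_l+V_l/s_l^2\big)=\cO((l+3)^52^{-l})$.

Unroll this recursion. The matrices $Z$ of one level, multiplied by weights in $[0,1]$, form a block diagonal matrix with the same norm bound. The sum over levels is $\cO(1)$ for $F$. It is $\cO(d^52^{-k})$ for $\Phi_k$, where only the levels $k\le l<d$ occur. What remains is a diagonal matrix. Each coordinate serves as $u$ in at most one gluing, so each diagonal entry contains at most one term $\psi''_{l,k}=\cO(2^{-k}+1/s_l)$ and, for $F$, one term $b''$. These terms also have weights in $[0,1]$. Both Hessian bounds follow.

(iii) By the product rule, a gluing at level $l$ multiplies the supremum of this sum over a block by at most $1+\cO(1/s_l)$. The series $\sum_l1/s_l$ converges.

(iv) All partial derivatives of all functions in the construction of $F$ are nonpositive. This follows by induction from \eqref{glue}, since $W_2\le V_l+W_1$. We prove the first claim for every block, by induction on its level. At level $0$ it holds because $b'=-1$ on $(-1,2]$. For \eqref{glue} there are three cases.
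\begin{itemize}
\item If $u\le2$, then $a(u/s_l)=0$, and we apply the claim to $W_1$.
\item If $2\le u\le2s_l$, then $\partial_uW\le\psi'_{l,0}(u)=-1$.
\item If $u\ge2s_l$, then $a(u/s_l)=1$, and we apply the claim to $W_2$.
\end{itemize}
The second claim holds because $b$, $a(\cdot/s_l)$ and $\psi_{l,0}$ are constant on $[3s_d,\infty)$.

(v) The functions $a(\cdot/s_l)$ and $\psi_{l,k}$ are constant on $(-1,1]$, which gives the first two identities. For $i\ge2$, the gluing that first puts $z_{i-1}$ and $z_i$ in one block contributes a factor $a(z_{i-1}/s_l)$ to $R_i$. This factor vanishes when $z_{i-1}<1$.
\end{proof}

We now hide the chain among the coordinates of a simplex. This plays the role of the random rotations in \cite{ws,cdhs}. Fix a method with budget $(N_f,N_c)$ and a length $\ell>0$. Let $M=3Ns_d$, take an integer $n\ge N+8(N_f+N_c+1)NM$, and put
\[
Y=\Big\{y\in\R^n:y\ge0,\ \sum_iy_i\le\ell M\Big\}.
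\]
For an injection $\pi:\{1,\dots,N\}\to\{1,\dots,n\}$, set $z_i(y)=y_{\pi(i)}/\ell$. We consider two versions of \eqref{template}.
\begin{itemize}
\item[(C)] $A(y)=G\ell\,\Phi_k(z(y))$ and $B(y)=G\ell\,(F-\Phi_k)(z(y))$, without noise.
\item[(O)] $A(y)=G\ell F(z(y))$, $B=0$, and $\tf(t,y,\xi)=t/2+\omega(t)G\ell F(z(y);\xi)$. The entries of $\xi$ are independent. Each equals $1/q$ with probability $q\in(0,1]$ and is $0$ otherwise.
\end{itemize}

\begin{lemma}\label{l:hide}
Suppose that \eqref{AB} holds for every $\pi$. Suppose also that $N_c<N$ in case (C), or that $N_f\le N/(8q)$ in case (O). Then for some $\pi$ the output $x$ of the method satisfies $\E[|c(x)|+\res(x)]\ge6\epsilon$. In particular, it is not an $\epsilon$-EFSSP.
\end{lemma}

\begin{proof}
In both cases $A+B=G\ell F(z(\cdot))$. We first show that $z_N(y)\le2$ implies the hypothesis of \eqref{transfer}. A vector in $\cN_Y(y)$ has the form $\lambda_0\mathbf 1-v$, where $\lambda_0\ge0$, $v\ge0$, $v_iy_i=0$ for all $i$, and $\lambda_0=0$ unless $\sum_iy_i=\ell M$. By Lemma~\ref{l:chain}(iv), some component of $\nabla(A+B)(y)+\lambda_0\mathbf 1-v$ is at most $\lambda_0-G$. This suffices if $\lambda_0\le G/2$. Otherwise $\sum_iy_i=\ell M$. Then either a coordinate outside the range of $\pi$ is positive, or some $z_i(y)\ge3s_d$. The corresponding component equals $\lambda_0>G/2$.

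It is thus enough to show that, for uniformly random $\pi$, the output has $z_N<1$ with probability at least $3/4$.

We simulate the run with a counter $j$, initially $0$. Each call first updates the counter. In case (C), a constraint call increases $j$ by one. In case (O), an objective call increases $j$ by one if $j<N$ and the sample used has $\xi_{j+1}\ne0$. The call is then answered with
\[
\Phi_k(z^{[j]})\ \text{ in place of }\Phi_k(z),\qquad\Phi_0(z^{[j]})+\sum_{i\le j}\xi_iR_i(z^{[j]})\ \text{ in place of }F(z;\xi),
\]
where $\xi=\mathbf 1$ in case (C).

Call a query or the output \emph{lucky} if it has $z_i\ge1$ for some $i>j$, where $j$ is the counter before any update at that point. By Lemma~\ref{l:chain}(v), the simulated and true functions agree near a query that is not lucky. So the two runs coincide if no simulated query is lucky.

When the counter equals $j$, the simulated run so far is determined by the random choices of the method, the samples, and $\pi(1),\dots,\pi(j)$. Given these, each remaining $\pi(i)$ is uniform on the $n-j$ unused indices. A point of $Y$ has at most $M$ coordinates that are at least $\ell$. Each query, and the output, is therefore lucky with probability at most $NM/(n-N)$. By the choice of $n$, the probability that any of them is lucky is at most $1/8$.

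In case (C) the final counter is less than $N$. In case (O), when the counter equals $j$, the simulation has inspected only sample entries of index at most $j+1$, and those of index $j+1$ were all zero. The entry inspected next is either one of these zeros or independent of the past. So each objective call increases the counter with conditional probability at most $q$. The final counter has mean at most $N/8$, and it equals $N$ with probability at most $1/8$.

Outside these two events, the true output has $z_N<1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
In each case below, $\ell$ is a constant multiple of a nonnegative power of $\epsilon$. Let $N=2^d$ be the largest power of two with $28NG\ell\le\kappa_0\bar H$. Then
\[
N=\Theta\big(\bar H/(\epsilon\ell)\big),\qquad d=\cO(\log(1/\epsilon)).
\]
By Lemma~\ref{l:chain}, $0\le A\le\kappa_0\bar H$, and $\|\nabla A\|$ and $\|\nabla B\|$ are $\cO(\epsilon d^3)$. These parts of \eqref{AB} hold for small $\epsilon$.

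\emph{Constraint calls.} Use case (C) with $\ell=256K_0\delta\epsilon G=\Theta(\epsilon^{\theta+1})$. Let $k$ be the least integer with $2^k\ge\epsilon^{-\theta-1/2}$. For small $\epsilon$ we have $k\le d$ and $d^52^{-k}\le1$. Lemma~\ref{l:chain} gives
\[
\|\nabla^2A\|\le\frac G\ell K_0d^52^{-k}=\cO(\epsilon^{1/2}d^5),\qquad0\le B\le30G\ell d\,2^k=\cO(\epsilon^{3/2}d),
\]
and $\|\nabla^2B\|\le2K_0G/\ell=1/(128\delta\epsilon)$. Since $H\ge256\epsilon$, all of \eqref{AB} holds for small $\epsilon$. By Lemmas~\ref{l:template} and~\ref{l:hide},
\[
N_c\ge N=\Theta(\bar H\epsilon^{-\theta-2})=\Theta\big(\epsilon^{-\max\{\theta+2,2\theta\}}\big).
\]

\emph{Objective calls.} Use case (O), with $\ell=1$ for statement (i) and $\ell=K_0G/\kappa_0$ for statement (ii). For small $\epsilon$ we have $\ell\le1$ and $\|\nabla^2A\|\le K_0G/\ell\le\kappa_0$, so \eqref{AB} holds. The noise is
\[
\tf-f=G\ell\sum_i(\xi_i-1)\,\omega(t)R_i(z(y)),\qquad\E[\xi_i-1]=0,\qquad\E[(\xi_i-1)^2]\le1/q.
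\]
By Minkowski's inequality and Lemma~\ref{l:chain}(iii), there is an absolute constant $K_1$ such that, at every point of $X$,
\[
\big(\E\|\nabla(\tf-f)\|^2\big)^{1/2}\le\frac{K_1G}{\sqrt q},\qquad\big(\E\|\nabla^2(\tf-f)\|^2\big)^{1/2}\le\frac{K_1G}{\ell\sqrt q}.
\]
Take $q=(2K_1G)^2$. Then the variance bound in Assumption~\ref{a1} holds. If $\ell=1$, then $(\E\|\nabla^2\tf\|^2)^{1/2}\le3/4$, and integrating along segments gives Assumption~\ref{a2}. Lemma~\ref{l:hide} yields
\[
N_f>N/(8q)=\Theta(\bar H\epsilon^{-3}/\ell).
\]
This is of order $\epsilon^{-\max\{3,\theta+1\}}$ for statement (i) and $\epsilon^{-\max\{4,\theta+2\}}$ for statement (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
\emph{The feasibility phase.} We use the usual \L ojasiewicz length argument (see \cite{abs}). Consider a step $d$ from $x$ to $x^+$, and put $r=\|c(x)\|$ and $r_+=\|c(x^+)\|$. The optimality condition of the projection, the $2$-smoothness of $h$ and \eqref{eb} give
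\[
\|d\|^2\le h(x)-h(x^+)\le r(r-r_+),\qquad\gamma r_+^\theta\le4\|d\|.
\]
If $r_+\le r/2$, then $\|d\|\le r\le2(r-r_+)$. Otherwise $\|d\|\le2^{\theta+2}\gamma^{-1}r^{1-\theta}(r-r_+)$. Since $r\le1$, in both cases $\|d\|=\cO(\int_{r_+}^ru^{1-\theta}du)$. The steps with $r_+>\epsilon$ thus have total length $\cO(D)$, and each has length at least $\gamma\epsilon^\theta/4$. The last step has length at most $1$. So the phase takes $\cO(D\epsilon^{-\theta})$ calls, and $J=\cO(D\epsilon^{-2})$ is deterministic.

\emph{One inner step.} By $2$-smoothness, the inequality $h\le\epsilon^2/2$ is preserved. Hence every later point is $\epsilon$-feasible. The subproblem satisfies Slater's condition: take $d=0$ if $h(x)<\epsilon^2/2$, and otherwise take a short feasible descent step, which exists by \eqref{eb}. So a multiplier exists, and with $x^+=x+d$,
\begin{equation}\label{opt}
-\big(g_k+d/s+\rho(\nabla h(x)+2d)\big)\in\cN_X(x^+).
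\end{equation}
Complementarity gives $\rho(\langle\nabla h(x),d\rangle+\|d\|^2)=\rho(\epsilon^2/2-h(x))\ge0$. Testing \eqref{opt} against $x-x^+$ gives the first inequality below, and $2$-smoothness of $h$ gives the second:
\begin{equation}\label{inner}
-\langle g_k,d\rangle\ge(1/s+\rho)\|d\|^2\ge\zeta\|d\|/4,\qquad\dist\big(0,g_k+\rho\nabla h(x^+)+\cN_X(x^+)\big)\le\zeta.
\end{equation}
As $\|g_k\|\le1$, it follows that $\|d\|\le(1/s+\rho)^{-1}\le s$ and $\zeta\le4$.

If $\rho\ge4/\epsilon$, then the constraint of the subproblem is active and $\|d\|\le\epsilon/4$. In that case $h(x^+)\ge\epsilon^2/2-2\|d\|^2$, so $\|c(x^+)\|\ge\epsilon/2$. Then \eqref{eb} and \eqref{inner} give $\rho\gamma(\epsilon/2)^\theta\le5$. In all cases, $1/s+4\rho=\cO(\epsilon^{-\theta})$.

Every step of an inner loop but the last has $\zeta>s$, and hence length $\Omega(s\epsilon^\theta)$. These steps have total length less than $s$. So each inner loop has $\cO(\epsilon^{-\theta})$ steps and total length $\ell_k\le2s$. This proves the bound on constraint calls.

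\emph{Stationarity.} Let $\zeta_k$ be the score of $\hat x_k$, and let $\varepsilon_k=\|g_k-\nabla f(y_k)\|$. By \eqref{inner} and the smoothness of $f$,
\[
f(y_{k+1})\le f(y_k)-\zeta_k\ell_k/4+2s\varepsilon_k+2s^2.
\]
The stopping rule gives $\zeta_k\le s$ or $\ell_k\ge s$, so $s\zeta_k\le s^2+\zeta_k\ell_k$. Using the multiplier $\rho\,c(\hat x_k)$ from the step that produced $\hat x_k$, we get
\[
\res(\hat x_k)\le\zeta_k+\varepsilon_k+2s\le\frac4s\big(f(y_k)-f(y_{k+1})\big)+9\varepsilon_k+11s.
\]
We have $f(y_1)-\inf_Xf\le1+\|y_1-x_1\|\le Js^2$ and $\E[\varepsilon_k]\le s$. Averaging over $k$ bounds the expected residual by $24s=\epsilon$.

\emph{Objective calls.} Projection onto $\mathcal B$ does not increase the error of an estimate of $\nabla f(y_k)$. It therefore suffices to project the mean of $\lceil s^{-2}\rceil$ fresh stochastic gradients. This takes $\cO(D\epsilon^{-4})$ calls in total.

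Under Assumption~\ref{a2}, we project the estimator of \cite{spider} instead. Let $b_0=\lceil1/s\rceil$. At $k=1$ and every $b_0$ iterations thereafter, average $2b_0^2$ fresh stochastic gradients. The mean squared error is then at most $s^2/2$. At every other iteration, add to the previous unprojected estimate the mean of $8b_0$ fresh differences $\nabla\tf(y_k,\xi)-\nabla\tf(y_{k-1},\xi)$. The new error term has conditional mean zero. Since $\|y_k-y_{k-1}\|\le2s$, it adds at most $s^2/(2b_0)$ to the mean squared error, which therefore stays at most $s^2$. The total number of calls is $\cO(Jb_0+b_0^2)=\cO(D\epsilon^{-3})$.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

On the class $\cP_\theta$, the iteration bounds of \cite{lmx} cannot be improved by any power of $\epsilon$, and their schedules realize every undominated trade-off between different values of $\theta$. Two improvements are possible, and Algorithm~\ref{alg} achieves both. The number of stochastic gradients can be reduced when $\theta>1$, and knowledge of $\theta$ can be replaced by observation of the constraint values.

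We leave two questions open. On $\cP_\theta^\circ$, Theorem~\ref{thm:sched}(iii) leaves room for schedules with unbounded $\rho_k\eta_k$ to lower $\theta'$ in \eqref{tradeoff} by up to $1/2$ when $\theta'\ge3/2$, and we do not know whether any such gain occurs. In addition, Lemma~\ref{l:Sup} uses sure feasibility, and we do not know whether Theorem~\ref{thm:sched}(i) holds when feasibility is required only in expectation.

\end{document}
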